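# A Short Convergence Proof for MaxFL, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxFL is a federated learning method of Cho, Jhunjhunwala, Li, Smith and Joshi that weights each client by how close the global model is to meeting that client's requirement. Its main theorem asserts an $\mathcal O(T^{-1/2})$ stationarity rate when $m$ of $M$ clients are sampled in each of $T$ rounds. We give a one-page analysis that covers every $m$ at once, with no drift recursion and no dissimilarity assumption. It yields the asserted bound plus one term, which is zero when $m=M$.

For $m<M$ this term cannot be removed: **the theorem as printed is false under partial participation**, and we give a counterexample of matching order for every such $m$. The same short proof establishes the asserted bound for all $m$ after either of two small repairs. One delays the server's normalizing sum by a round. The other keeps the algorithm and rescales two hyperparameters.

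## 1 Introduction

In federated learning (FL), a server builds a shared model from updates that clients compute on their own data [2]. Cho et al. [1] ask this model to meet the loss requirements of as many clients as possible. They smooth this count with a sigmoid and optimize it by local SGD with model-dependent aggregation weights. Their main theoretical result, [1, Theorem 3.1], is a convergence rate for this solver.

The argument in [1] transfers a dissimilarity assumption to the smoothed objective, solves a recursive inequality for client drift, and treats full and partial participation separately. We ask two questions: (1) How much of this is needed? (2) What is the effect of a server learning rate that depends on the sampled clients? Our answers are as follows.

- **One inequality suffices.** Each round is a gradient step with three errors, each of which has a direct bound. A single descent inequality then gives a guarantee with explicit constants for all $m$ (Theorem 3.1).
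- **The asserted rate follows.** It holds for the unchanged solver under full participation, and under partial participation for $T\le\tau m^3$, where $\tau$ is the number of local steps. After either repair it holds for all $m$ and all large $T$ (Corollary 3.2).
- **Some correction is unavoidable.** For every $m<M$ there is a one-dimensional problem on which the unchanged solver does not approach stationarity (Theorem 3.3). Thus we do not prove the printed statement verbatim for $m<M$, and no proof of it exists.

The whole convergence proof is Appendix B, which uses no result from [1] and is independent of the counterexample. Section 4 credits the standard ideas on which it builds.

## 2 Problem Formulation

There are $M$ clients. Client $k$ has an empirical loss $F_k:\mathbb R^d\to\mathbb R$ and a threshold $\rho_k\in\mathbb R$.

**The MaxFL Objective.** With $\sigma(x)=1/(1+e^{-x})$, the objective of [1] and its aggregation weights are
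$$
\widetilde F(w)=\frac1M\sum_{k=1}^M\sigma(F_k(w)-\rho_k),\qquad q_k(w)=\sigma'(F_k(w)-\rho_k).
$$
Hence $\nabla\widetilde F=\frac1M\sum_kq_k\nabla F_k$. From $\sigma'=\sigma(1-\sigma)$ and $\sigma''=\sigma'(1-2\sigma)$ we get
$$
0<\widetilde F<1,\qquad 0<q_k\le\tfrac14,\qquad |\sigma''|\le\sigma'\le\tfrac14. \tag{1}
$$

## 3 The MaxFL Solver

In round $t$ the server draws a uniformly random set $S_t$ of $m$ distinct clients, independently of the past. Each $k\in S_t$ starts from $w_k^{t,0}=w^t$ and computes
$$
w_k^{t,r+1}=w_k^{t,r}-\eta_l\,g_k^{t,r},\qquad r=0,\dots,\tau-1,
$$
where $g_k^{t,r}$ is a stochastic gradient of $F_k$ at $w_k^{t,r}$. With a constant $\epsilon>0$, the server then sets
$$
w^{t+1}=w^t-\frac{\eta_g}{\epsilon+Q_t}\sum_{k\in S_t}q_k(w^t)\,\bigl(w^t-w_k^{t,\tau}\bigr),\qquad Q_t=\sum_{k\in S_t}q_k(w^t). \tag{2}
$$

**Conventions.** This is Algorithm 1 of [1], with the weights defined by the gradient formula in Section 3 of that paper. Its pseudocode prints $\sigma$ in place of $\sigma'$. We read this as a misprint, since with those weights the theorem fails even for $m=M$ (Appendix A.3).

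**The Delayed Solver.** We also consider (2) with $Q_t$ replaced by $Q_{t-1}$, where $Q_{-1}=0$. The server stores one extra number, and nothing changes for the clients.

### 3.1 Convergence Properties of MaxFL

We use the first two assumptions of [1].

**Assumption 3.1 (Lipschitz and Smooth Losses).** For every $k$, $\|\nabla F_k\|\le L_c$ and $\nabla F_k$ is $L_s$-Lipschitz.

**Assumption 3.2 (Stochastic Gradients).** Every stochastic gradient uses a fresh, independent mini-batch. It is unbiased and has variance at most $\sigma_g^2$.

The third assumption of [1] is $\frac1M\sum_k\|\nabla F_k\|^2\le\beta^2\|\frac1M\sum_k\nabla F_k\|^2+\kappa^2$, with $\beta^2\ge1$. Assumption 3.1 already implies it with $\beta=1$ and $\kappa=L_c$. Theorem 3.1 of [1] asserts that, with
$$
\eta_l=\frac1{\tau\sqrt T},\qquad \eta_g=\sqrt{\tau m}, \tag{3}
$$
all sufficiently large $T$ satisfy
$$
\min_{t\in[T]}\mathbb E\|\nabla\widetilde F(w^t)\|^2=\mathcal O\!\left(\frac{\sigma_g^2}{\sqrt{m\tau T}}+\frac{\sigma_g^2}{\tau T}+\sqrt{\frac{\tau}{mT}}+\frac{\kappa^2+\beta^2}{T}\right). \tag{4}
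$$

To state our bound, put
$$
L=\frac{L_s+L_c^2}{4},\qquad \gamma=\frac{\eta_g\eta_l\tau m}{\epsilon},\qquad R=1+\frac{m}{4\epsilon},\qquad \delta=\frac{M-m}{M-1},
$$
with $\delta=0$ when $m=M$.

**Theorem 3.1 (Convergence for Every Participation Level).** *Let Assumptions 3.1 and 3.2 hold, and let $L\gamma\le\frac12$. For every $1\le m\le M$, the solver (2) satisfies*
$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\widetilde F(w^t)\|^2\le{}&\frac{4R}{\gamma T}+\frac{RL\gamma}{4}\left(\frac{\sigma_g^2}{m\tau}+\frac{\delta L_c^2}{m}\right)\\
&+\frac{RL_s^2\eta_l^2}{4}\left(\tau\sigma_g^2+\tau^2L_c^2\right)+\left(\frac{RL_c\delta}{8\epsilon}\right)^2.
\end{aligned} \tag{5}
$$
*The delayed solver satisfies the same bound without the last term.*

The proof applies equally to rounds $1,\dots,T$, so the convention for $[T]$ is immaterial.

The proofs in [1] take $\epsilon=ML_c/(4L_s)$ for full participation and $\epsilon=m$ for partial participation. We cover both by writing $\epsilon=\lambda m$ for a constant $\lambda>0$. From here on, $\mathcal O$ hides only $L_s$, $L_c$ and $\lambda$.

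**Corollary 3.2 (The Rate of Cho et al.).** *Let Assumptions 3.1 and 3.2 hold. Take the learning rates (3), $\epsilon=\lambda m$ and $T\ge4L^2\tau m/\lambda^2$. Then the left side of (5) is*
$$
\mathcal O\!\left(\frac{1+\sigma_g^2}{\sqrt{m\tau T}}+\frac{\sigma_g^2}{\tau T}+\delta\sqrt{\frac{\tau}{mT}}+\frac1T\right)+\mathcal O\!\left(\frac{\delta^2}{m^2}\right). \tag{6}
$$
*Moreover, (4) holds in each of the following cases:*

1. *the solver is unchanged and $m=M$;*
2. *the solver is unchanged and $\delta^4T\le\tau m^3$;*
3. *$m$ is arbitrary and the solver is delayed;*
4. *$m$ is arbitrary, the solver is (2), and both $\eta_g$ and $\epsilon$ are multiplied by $T^{1/4}$.*

For $m=M$, (6) also recovers the sharper rate of [1, Appendix B.2], which has no $\sqrt{\tau/(mT)}$ term. The next result shows that the last term of (6) is really present.

**Theorem 3.3 (Error Floor under Partial Participation).** *Fix $1\le m<M$, $\tau\ge1$ and $\epsilon>0$. There is a one-dimensional instance, independent of $T$, with $L_c=L_s=\beta=\kappa=1$ and $\sigma_g=0$, on which the solver (2) with the learning rates (3) satisfies*
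$$
\lim_{T\to\infty}\ \min_{0\le t\le T}\mathbb E\,|\widetilde F'(w^t)|^2\ \ge\ \left(\frac{\delta}{576R^2\epsilon}\right)^2>0 .
$$

The right side of (4) tends to zero, so (4) fails on this instance whatever its hidden constants are. For $\epsilon=\lambda m$, the upper and lower bounds on the floor both have order $\delta^2/m^2$. Theorem 3.3 is proved in Appendix A, and the other two results in Appendix B.

**Where the Original Argument Breaks.** Appendix B.3 of [1] invokes uniform sampling to treat the first-order term of the descent inequality as under full participation. Uniform sampling does make $\frac1m\sum_{k\in S_t}q_k\nabla F_k$ unbiased. However, this average is multiplied by $1/(\epsilon+Q_t)$, which depends on the same sample. The covariance of the two factors is the source of the last term in (5).

## 4 Related Work

We know of no other proof of the MaxFL theorem and no earlier correction of it. Our comments on [1] concern the arXiv text. We have not examined the proof in its later journal version.

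### 4.1 Local SGD and Biased Gradients

Telescoping a descent inequality is the standard analysis of nonconvex SGD [3]. Ours follows the version for biased gradients of Ajalloeian and Stich [4], adapted to a random step size. Bounding client drift directly from a gradient bound is an idea used by Stich [5] and by Yu, Yang and Zhu [6]. Cho et al. assume such a bound but do not apply it directly to the drift. Doing so removes their recursion, their dissimilarity lemma and their separate conditions on $\eta_l$.

The division of the error into sampling, noise and drift appears in the FedAvg analysis of Jhunjhunwala et al. [7], whose rate has the form (4). Kundroo et al. [8] use the same division with bounded gradients, for a different loss-based weighting and objective. Wang et al. [9] analyze FedAvg under weaker assumptions, through a chain of eight lemmas. The results of [7, 9] concern fixed weights and deterministic learning rates, so they do not apply to (2).

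### 4.2 Sample-Dependent Normalization

It is known that normalizing by a sampled quantity creates bias. Horváth et al. [10, Section 4.2] show this for FedAvg with fixed weights rescaled to sum to one, and theirs is the closest precedent for Theorem 3.3. Our example additionally handles model-dependent weights and the offset $\epsilon$, and it gives the order of the floor for every $m<M$.

Delaying an adaptive step size to remove bias is an idea we take from Li and Orabona [11]. Comparing a random step size with a proxy determined by the past, as in (11) below, is a device used by Ward, Wu and Bottou [12]. Lemma B.2 and the $1/m$ scale of the bias of a ratio estimator are classical in survey sampling [13].

## 5 Concluding Remarks

The convergence of MaxFL rests on three second-moment bounds and one descent inequality. Keeping the random normalizer inside that inequality lets one argument cover all participation levels. It also reveals a floor of order $\delta^2/m^2$, which is attained and which either of two small changes eliminates. These findings concern the asymptotic guarantee of [1] and do not contradict its experiments.

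## Appendix A. Toy Example: An Error Floor in Mean Estimation

We construct a problem whose expected update vanishes at $0$ although $\widetilde F'(0)\ne0$. We then show that the iterates stay near $0$. The only tools needed are Lemmas B.1 and B.2.

### A.1 The Instance

Let $A$ be a set of $\lfloor M/2\rfloor$ clients, and let $p=|A|/M\in[\frac13,\frac12]$. For a uniform $m$-subset $S$, put $X=|S\cap A|/m$. By Lemma B.2,
$$
\mathbb EX=p,\qquad \operatorname{Var}X=\frac{\delta\,p(1-p)}{m}\ge\frac{2\delta}{9m}.
$$
Define
$$
\psi(x)=\frac{\epsilon}{\epsilon+m(1+x)/8},\qquad x_*=\frac{\mathbb E[X\psi(X)]}{\mathbb E\,\psi(X)}\in[0,1].
$$

Client $k$ holds a single data point $c_k$ and has loss $F_k(w)=H(w-c_k)$. Here $H$ is the Huber loss, equal to $y^2/2$ for $|y|\le1$ and to $|y|-\frac12$ otherwise. Thus $L_c=L_s=\beta=\kappa=1$ and $\sigma_g=0$. Since $\sigma'$ takes every value in $(0,\frac14]$, we may choose the data and thresholds so that
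$$
\bigl(c_k,\,q_k(0)\bigr)=\begin{cases}\left(\frac{1-x_*}{4},\ \frac14\right),&k\in A,\\[4pt]\left(-\frac{x_*}{2},\ \frac18\right),&k\notin A.\end{cases}
$$
The initial model is $w^0=0$.

**The Two-Client Case.** For $M=2$ and $m=\epsilon=1$, the data points are $\frac5{38}$ and $-\frac9{38}$. At $0$ the normalized weights $q_k/(1+q_k)$ are $\frac15$ and $\frac19$, so the two possible updates cancel on average. Yet $\widetilde F'(0)=-\frac1{608}$.

### A.2 Proof of Theorem 3.3

**The origin is not stationary.** By construction,
$$
\frac{\epsilon}{\epsilon+\sum_{k\in S}q_k(0)}=\psi(X),\qquad \frac1m\sum_{k\in S}q_k(0)F_k'(0)=\frac{x_*-X}{16}. \tag{7}
$$
Averaging the second identity over $S$ gives
$$
\widetilde F'(0)=\frac{x_*-p}{16}=\frac{\operatorname{Cov}(X,\psi(X))}{16\,\mathbb E\,\psi(X)}.
$$
On $[0,1]$ we have $1/R\le\psi\le1$, so $-\psi'=\frac m{8\epsilon}\psi^2\ge\frac{m}{8\epsilon R^2}$. If $Y$ is an independent copy of $X$, then
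$$
-\operatorname{Cov}(X,\psi(X))=\tfrac12\,\mathbb E\bigl[(X-Y)(\psi(Y)-\psi(X))\bigr]\ge\frac{m\operatorname{Var}X}{8\epsilon R^2}\ge\frac{\delta}{36\epsilon R^2}.
$$
Hence $|\widetilde F'(0)|\ge\delta/(576R^2\epsilon)$.

**The iterates stay in an interval.** The interval $I=[-x_*/2,\,(1-x_*)/4]$ contains $0$ and every $c_k$, and its length is at most $\frac12$. Let $T\ge\tau m$, so that $\eta_l\le1$. On $I$, a local step multiplies $w-c_k$ by $1-\eta_l$. A round started at $w\in I$ therefore ends at $w-\alpha u_S(w)$, where
$$
u_S(w)=\sum_{k\in S}\pi_k(w)(w-c_k),\qquad \pi_k=\frac{q_k}{\epsilon+\sum_{j\in S}q_j},
$$
and $\alpha=\eta_g\bigl(1-(1-\eta_l)^\tau\bigr)\le\sqrt{\tau m/T}\le1$. The new point is a convex combination of $w$ and the $c_k$. So all iterates lie in $I$, where $|u_S|\le\frac12$.

**The origin attracts the iterates.** On $I$, (1) gives $|q_k'|\le q_k/2$. The numerator and denominator of $\pi_k$ thus both have logarithmic derivative at most $\frac12$ in absolute value, so $|\pi_k'|\le\pi_k$. It follows that
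$$
u_S'(w)=\sum_{k\in S}\bigl(\pi_k(w)+\pi_k'(w)(w-c_k)\bigr)\ge\frac12\sum_{k\in S}\pi_k(w)\ge\mu .
$$
Here $\mu\in(0,\frac12)$ is the minimum of $\frac12\sum_{k\in S}\pi_k(w)$ over all $S$ and all $w\in I$. It does not depend on $T$.

By (7) and the definition of $x_*$,
$$
\mathbb E\,u_S(0)=\frac{m}{16\epsilon}\,\mathbb E\bigl[\psi(X)(x_*-X)\bigr]=0.
$$
Therefore $w\,\mathbb E\,u_S(w)\ge\mu w^2$ on $I$, and
$$
\mathbb E\,|w^{t+1}|^2\le(1-2\alpha\mu)\,\mathbb E\,|w^t|^2+\alpha^2/4 .
$$
Induction from $w^0=0$ gives $\mathbb E\,|w^t|^2\le\alpha/(8\mu)$ for all $t$.

As $T\to\infty$ we have $\alpha\to0$. Since $\widetilde F'$ is Lipschitz by Lemma B.1, $\mathbb E\,|\widetilde F'(w^t)|^2$ tends to $|\widetilde F'(0)|^2$ uniformly in $t$. ∎

### A.3 Other Readings of the Algorithm

**An Extra Factor in the Server Rate.** Appendix B.3 of [1] writes the server learning rate with an additional factor $m$. The proof above needs only $\eta_l\le1$ and $\alpha\to0$, so it covers that reading too.

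**The Weights in the Pseudocode.** Suppose the weights are $\sigma(F_k-\rho_k)$. Take $m=M=2$ and Huber losses with $c_1=-\frac14$ and $c_2=\frac12$. Choose the thresholds so that the weights at $0$ are $\frac12$ and $\frac14$. The weighted updates cancel, so a model started at $0$ never moves. However, $\widetilde F'(0)=\frac12\left(\frac14\cdot\frac14-\frac3{16}\cdot\frac12\right)=-\frac1{64}$.

## Appendix B. Convergence Proof

### B.1 Preliminaries

**Lemma B.1 (Smoothness).** *Under Assumption 3.1, $\nabla\widetilde F$ is $L$-Lipschitz.*

*Proof.* By (1), $q_k$ is bounded by $\frac14$ and is $\frac{L_c}4$-Lipschitz. The map $\nabla F_k$ is bounded by $L_c$ and is $L_s$-Lipschitz. So each product $q_k\nabla F_k$, and hence their average, is $\frac{L_s+L_c^2}4$-Lipschitz. ∎

**Lemma B.2 (Sampling without Replacement).** *Let the vectors $a_1,\dots,a_M$ have mean $\bar a$, and put $v=\frac1M\sum_k\|a_k-\bar a\|^2\le\max_k\|a_k\|^2$. Their average over a uniform $m$-subset has mean $\bar a$ and variance $\delta v/m$.*

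*Proof.* The mean is $\bar a$ by symmetry, and the case $m=M$ is trivial. Otherwise, translate so that $\bar a=0$. Expanding $\|\sum_ka_k\|^2=0$ shows that two distinct draws have expected inner product $-v/(M-1)$. The variance is therefore $\frac1{m^2}\bigl(mv-\frac{m(m-1)}{M-1}v\bigr)=\delta v/m$. ∎

### B.2 Proof of Theorem 3.1 – Full and Partial Client Participation

Fix a round, condition on the past, and drop the index $t$. Write $w^+$ for the next global model, and set
$$
h=\nabla\widetilde F(w),\qquad q_k=q_k(w),\qquad e_k^r=g_k^r-\nabla F_k(w_k^r),\qquad z=\frac{\epsilon}{\epsilon+Q}\in\left[\tfrac1R,1\right].
$$
Let $\operatorname{avg}$ denote the average over the $m\tau$ pairs $(k,r)$ with $k\in S$ and $0\le r<\tau$. The update (2) reads
$$
w^+=w-\gamma z\operatorname{avg}[q_kg_k^r]=w-\gamma z\,(h+s+n+b),
$$
where the sampling error, the noise and the drift are
$$
s=\operatorname{avg}[q_k\nabla F_k(w)]-h,\qquad n=\operatorname{avg}[q_ke_k^r],\qquad b=\operatorname{avg}\bigl[q_k(\nabla F_k(w_k^r)-\nabla F_k(w))\bigr].
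$$

**The three errors.** We have $\mathbb Es=0$, $\mathbb E[n\mid S]=0$, and
$$
\mathbb E\|s\|^2\le\frac{\delta L_c^2}{16m},\qquad \mathbb E\|n\|^2\le\frac{\sigma_g^2}{16m\tau},\qquad \mathbb E\|b\|^2\le\frac{L_s^2\eta_l^2}{8}\left(\tau\sigma_g^2+\tau^2L_c^2\right). \tag{8}
$$
Each bound uses $q_k\le\frac14$, together with the following.

- For $s$, apply Lemma B.2 to $a_k=q_k\nabla F_k(w)$.
- For $n$, given $S$ the $e_k^r$ are martingale differences, so they are centered and orthogonal.
- For $b$, given $S$ the vector $w-w_k^r=\eta_l\sum_{j<r}e_k^j+\eta_l\sum_{j<r}\nabla F_k(w_k^j)$ has second moment at most $2\eta_l^2(\tau\sigma_g^2+\tau^2L_c^2)$. Now apply Jensen's inequality and $L_s$-smoothness.

**Descent.** By Lemma B.1 and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,
$$
\begin{aligned}
\frac{\widetilde F(w^+)-\widetilde F(w)}{\gamma}
&\le-z\langle h,h+b\rangle-z\langle h,s+n\rangle+L\gamma z^2\left(\|h+b\|^2+\|s+n\|^2\right)\\
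&\le-\frac{\|h\|^2}{2R}+\frac{\|b\|^2}{2}-z\langle h,s+n\rangle+L\gamma\|s+n\|^2.
\end{aligned} \tag{9}
$$
The second line uses $2\langle h,h+b\rangle=\|h\|^2+\|h+b\|^2-\|b\|^2$, then $L\gamma z\le\frac12$ to discard $\|h+b\|^2$, and finally $\frac1R\le z\le1$.

Take expectations. Since $S$ determines $z$ and $s$, the terms linear in $n$ vanish. Using $-\langle h,\mathbb E[zs]\rangle\le\frac{\|h\|^2}{4R}+R\|\mathbb E[zs]\|^2$, we obtain
$$
\frac{\|h\|^2}{4R}\le\frac{\widetilde F(w)-\mathbb E\widetilde F(w^+)}{\gamma}+L\gamma\left(\mathbb E\|n\|^2+\mathbb E\|s\|^2\right)+\frac{\mathbb E\|b\|^2}{2}+R\,\|\mathbb E[zs]\|^2. \tag{10}
$$

**The normalizer.** For the delayed solver, $z$ is determined by the past, so $\mathbb E[zs]=0$. For (2), put $\bar z=\epsilon/(\epsilon+\mathbb EQ)$. Then $|z-\bar z|\le|Q-\mathbb EQ|/\epsilon$, and Lemma B.2 gives $\operatorname{Var}Q\le m\delta/16$. By Cauchy–Schwarz,
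$$
\|\mathbb E[zs]\|=\|\mathbb E[(z-\bar z)s]\|\le\frac1\epsilon\sqrt{\operatorname{Var}Q\cdot\mathbb E\|s\|^2}\le\frac{\delta L_c}{16\epsilon}. \tag{11}
$$

Insert (8) and (11) into (10), take total expectations, and average over the $T$ rounds. By (1), the differences of $\widetilde F$ telescope to at most $1$. Multiplying by $4R$ gives (5). ∎

### B.3 Proof of Corollary 3.2

Here $R=1+\frac1{4\lambda}$ and $\gamma=\lambda^{-1}\sqrt{\tau m/T}$, so $L\gamma\le\frac12$ and (5) becomes (6). Since $\delta\le1$, $\tau\ge1$ and $\beta^2\ge1$, the first part of (6) is within the bound (4). It remains to check the last term of (5).

In cases 1 and 3 that term is absent. In case 2 the hypothesis is equivalent to $\delta^2/m^2\le\sqrt{\tau/(mT)}$. In case 4 the rescaling preserves $\gamma$ and does not increase $R$, and the last term becomes $\mathcal O\bigl(\delta^2/(m^2\sqrt T)\bigr)$, which is $\mathcal O\bigl(\sqrt{\tau/(mT)}\bigr)$. ∎
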